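# The Local Breakdown Point of the Best Pair Scheme for Non-convex Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

The best pair scheme is an inertial projected gradient method for robust principal component analysis. We determine how many outliers it tolerates when started near the true decomposition. Suppose the low-rank part has rank $r$ and incoherence $\mu$, at most a fraction $\alpha$ of each row and column is corrupted, and the scheme is given $r$ and $\alpha$. Fix a step size $0<\gamma<2$. For every rational value of $\mu r\alpha$ strictly between $\gamma/(4+4\gamma)$ and $1/4$, we construct uniquely decomposable matrices on which the scheme has a wrong fixed point arbitrarily close to the truth, whatever its inertial parameters. Below $\gamma/(4+4\gamma)$, the scheme with exact projections converges linearly from a ball whose radius does not depend on the outliers. We prove this without inertia for all $\gamma\le2$, and with moderate inertia for $\gamma\le1$. Thus alternating projections break down at $1/8$, and no step size below $2$ reaches $1/6$. In contrast, we show that the convex relaxation, suitably weighted, recovers every instance with $\mu r\alpha<1/6$.

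## 1 Introduction

Let $A=L^\star+S^\star\in\mathbb R^{m\times n}$, where $L^\star=U\Sigma V^\top$ has rank $r$ and $S^\star$ is sparse. Robust principal component analysis (RPCA) asks for both terms. In the deterministic model, $L^\star$ is $\mu$-incoherent,
$$\max_i\|U^\top e_i\|^2\le \mu r/m,\qquad \max_j\|V^\top e_j\|^2\le \mu r/n,$$
and $S^\star$ is $\alpha^\star$-sparse: it has at most $\alpha^\star n$ non-zeros in each row and $\alpha^\star m$ in each column. Their positions and values are arbitrary.

The classical approach is the convex program (Candès et al., 2011; Chandrasekaran et al., 2011)
$$\min_{S,L}\ \|S\|_1+\lambda\|L\|_*\quad\text{subject to}\quad S+L=A. \tag{1}$$
Hsu et al. (2011) showed that it succeeds when $\mu r\alpha^\star\le1/15$, and optimizing their general conditions gives $\mu r\alpha^\star<1/8$. Among non-convex methods, that of Netrapalli et al. (2014) succeeds when $\mu r\alpha^\star\le1/512$. Yi et al. (2016) and Zhang and Yang (2018) prove linear convergence of gradient methods from a neighbourhood of $L^\star$ that does not depend on $S^\star$. They require $\mu r\alpha^\star$ to be small and the sparsity level to be over-estimated. On the negative side, Netrapalli et al. observe that the decomposition can be non-unique once $\alpha^\star$ has order $1/r$. We know of no result that gives the exact worst-case threshold of one of these algorithms.

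Dutta et al. (2018) cast RPCA as a feasibility problem. Given $r$ and a level $\alpha\ge\alpha^\star$, they apply alternating projections to
$$\mathcal X=\{(S,L):S+L=A\},\qquad \mathcal Y=\{(S,L): S\text{ is }\alpha\text{-sparse},\ \operatorname{rank}L\le r\}.$$
Dutta et al. (2019) look for a best pair of these sets, that is, they solve
$$\min_{Y=(S,L)\in\mathcal Y}\ \Phi(Y):=\tfrac12\operatorname{dist}(Y,\mathcal X)^2=\tfrac14\|A-S-L\|^2, \tag{2}$$
by an inertial method with step size $\gamma$. Under a condition on the parameters, they prove that bounded iterates converge to a critical point, and to a global minimizer if the start is close enough to one. They also analyse the local linear rate. The neighbourhoods in these results depend on the instance, as do those in the recent analysis of $\ell_0$ alternating minimization by Lyu et al. (2026).

### 1.1 Formulation and contributions

We ask how far these local guarantees can be made independent of the outliers. Assume that $\alpha m$ and $\alpha n$ are integers, and put
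$$\theta=\mu r\alpha,\qquad\theta^\star=\mu r\alpha^\star,\qquad \Theta=\theta+\theta^\star+\frac{2\theta^\star}{\gamma}.$$
We call such data a $(\theta,\theta^\star)$-instance. The answer changes at $\Theta=1/2$.

- **A lower bound for every choice of inertia.** Let $\gamma<2$, and let $\theta,\theta^\star$ be rational with $\theta+\theta^\star<1/2<\Theta$. We construct instances with a unique best pair and a wrong fixed point arbitrarily close to it. The point is attracting for the parameters that Dutta et al. (2019) recommend, among others. With exact projections and no inertia, the scheme reaches such a point from ordinary PCA.

- **A matching convergence theorem.** For $\Theta<1/2$ and exact projections, we prove linear convergence with a radius and a rate that do not depend on the dimensions, the rank, the condition number or the outliers. This holds without inertia for $\gamma\le2$, and with moderate inertia for $\gamma\le1$.

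- **A separation from the convex relaxation.** We raise the guarantee for (1) from $1/8$ to $1/6$. Hence, for every $\gamma<2$, the convex program solves instances that trap the scheme.

It is well known in sparse recovery that the fixed points of hard thresholding depend on the step size (Beck and Eldar, 2013; Cartis and Thompson, 2015). What is new here is the exact threshold in the incoherence model.

### 1.2 Notations

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. Let $Y^\star=(S^\star,L^\star)$, $\Omega^\star=\operatorname{supp}S^\star$ and $\sigma_r=\sigma_r(L^\star)$. The operator $P_\Omega$ keeps the entries in an index set $\Omega$. The projector onto the tangent space $T$ at $L^\star$ is
$$P_TH=H-(I-UU^\top)H(I-VV^\top).$$
We denote by $\mathcal H_r[W]$ a nearest matrix of rank at most $r$, and by $\mathcal S_\alpha[W]$ a nearest $\alpha$-sparse matrix. The latter equals $P_\Omega W$ for an $\alpha$-sparse set $\Omega$ that maximizes $\|P_\Omega W\|$. The approximate projection $\mathcal T_\alpha[W]$ keeps an entry if its modulus is among the $\alpha n$ largest of its row and the $\alpha m$ largest of its column. Throughout, $\tau=\gamma/2$ and $u=1-\tau$.

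## 2 The breakdown point of the scheme

**Algorithm 1** (Dutta et al., 2019). Choose $\gamma\in\,]0,2]$ and $Y_0$, and set $Y_{-1}=Y_0$. For $k\geq 0$, compute
$$\begin{gathered}Z_{a,k}=Y_k+a_k(Y_k-Y_{k-1}),\qquad Z_{b,k}=Y_k+b_k(Y_k-Y_{k-1}),\\ Y_{k+1}\in P_{\mathcal Y}\big(Z_{a,k}-\gamma\nabla\Phi(Z_{b,k})\big).\end{gathered}$$

Here $-\gamma\nabla\Phi(S,L)=\tau(R,R)$ with $R=A-S-L$, and $P_{\mathcal Y}$ applies $\mathcal S_\alpha$ and $\mathcal H_r$ to the two components. The choice $\gamma=1$, $a_k=b_k=0$ gives alternating projections. The experiments of Dutta et al. use $\mathcal T_\alpha$ in place of $\mathcal S_\alpha$, and they recommend $\gamma=1.1$, $a_k=b_k=1/2$.

**Definition 1.** For fixed parameters, the scheme has a *uniform basin* at $(\theta,\theta^\star)$ if there is $c>0$ with the following property. On every $(\theta,\theta^\star)$-instance, every run with $Y_0\in\mathcal Y$ and $\|Y_0-Y^\star\|\le c\sigma_r$ converges to $Y^\star$.

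This is the type of guarantee that Zhang and Yang (2018) prove for their method.

### 2.1 Wrong fixed points

**Theorem 2 (Lower bound).** *Let $\gamma\in\,]0,2[$ and $r\ge1$. Let $0<\theta^\star\le\theta$ be rational numbers with $\theta+\theta^\star<1/2<\Theta$. There is a square matrix $L^\star$ of rank $r$, with $\mu=1$ and equal non-zero singular values, and for each $\varepsilon\in\,]0,1]$ a $(\theta,\theta^\star)$-instance $A=L^\star+S^\star$ and a point $\bar Y=(\bar S,\bar L)\in\mathcal Y$, such that*
$$\mathcal X\cap\mathcal Y=\{Y^\star\},\qquad \|S^\star\|+\|\bar Y-Y^\star\|=O(\varepsilon),\qquad \|\bar L-L^\star\|\ge\tfrac\varepsilon2\|L^\star\|,$$
*and the following statements hold.*

*(i) For all sequences $(a_k),(b_k)$, with either $\mathcal S_\alpha$ or $\mathcal T_\alpha$, the run started at $\bar Y$ stays there.*

*(ii) Let $a_k\equiv a\in[0,1[$ and $b_k\equiv b\ge0$ satisfy $\gamma(1+2b)\le2(1+a)$. For small $\varepsilon$, with either projection, every run started in a neighbourhood of $\bar Y$ converges linearly to $\bar Y$.*

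*(iii) Let $a_k=b_k=0$ and use $\mathcal S_\alpha$. For small $\varepsilon$, every run started at the PCA estimate $Y_0=(0,\mathcal H_r[A])$ satisfies $L_k\to\bar L\neq L^\star$.*

In rank one, $L^\star$ is the all-ones matrix, and $\bar L$ consists of four constant blocks with values $\left(\begin{smallmatrix}t&1\\1&1/t\end{smallmatrix}\right)$, where $t=1+\varepsilon$. The sparse component spends almost all of its budget on cancelling the error $\bar L-L^\star$ at clean entries. The outliers that it misses hold $\bar L$ in place. They are never selected, because one step exposes only a fraction $\gamma/2$ of their residual.

**Remark 3.**
- Part (ii) includes the recommended parameters, for which the basin cannot be uniform beyond $\theta=\theta^\star=11/84$.
- Appending zero rows and columns gives part (i) for every rational $\mu\ge1$.
- For $\gamma=2$, the proof of (i) shows that $\bar Y$ is still a fixed point of the exact scheme for one way of breaking ties.

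### 2.2 Local linear convergence

We consider two parameter ranges.

**(A.1)** $\gamma\in\,]0,2]$ and $a_k=b_k=0$.

**(A.2)** $\gamma\in\,]0,1]$, and for some $q<1$ and all $k$, $\;2|a_k|\le q$ and $2|a_k-\gamma b_k|\le q(1-\gamma)$.

For $a_k=b_k$, the conditions on inertia in (A.2) reduce to $\sup_k|a_k|<1/2$. For constant $a,b\geq0$, the convergence condition of Dutta et al. (2019) implies $\gamma+2a+2\gamma b<1$, and therefore (A.2).

**Theorem 4 (Matching upper bound).** *Let $0<\theta^\star\le\theta$ and $\Theta<1/2$. Use $\mathcal S_\alpha$, and assume (A.1) or (A.2). There are $c,K>0$ and $\rho<1$, depending only on $\theta,\theta^\star,\gamma$ and $q$, such that on every $(\theta,\theta^\star)$-instance, every run with $Y_0\in\mathcal Y$ and $\|Y_0-Y^\star\|\le c\sigma_r$ satisfies*
$$\|Y_k-Y^\star\|\le K\rho^k\|Y_0-Y^\star\|.$$

**Corollary 5 (Breakdown point).** *Let $\gamma<2$, use $\mathcal S_\alpha$, and assume (A.1) or (A.2). Let $0<\theta^\star\le\theta$ be rational with $\theta+\theta^\star<1/2$. The scheme has a uniform basin if $\Theta<1/2$ and has none if $\Theta>1/2$. For $\alpha=\alpha^\star$ the transition is at*
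$$\boxed{\ \mu r\alpha=\frac{\gamma}{4(1+\gamma)}\ }$$

This follows from Theorem 4 and Theorem 2(i).

**Remark 6.**
- Only $L_0$ needs to be accurate. Indeed, $S_0=\mathcal S_\alpha[A-L_0]$ satisfies $\|S_0-S^\star\|\le2\|L_0-L^\star\|$, however large the outliers are.
- The PCA start lies in the basin of Theorem 4 when $\|S^\star\|\le c\sigma_r/3$. By Theorem 2(iii), the same threshold therefore decides whether the scheme without inertia always removes small outliers from that start.
- Over-estimating $\alpha$ lowers the threshold for $\theta^\star$. This contrasts with analyses of hard thresholding in which a larger sparsity budget helps (Jain et al., 2014; Liu and Barber, 2018).
- For $\mathcal T_\alpha$, and for parameters outside (A.1) and (A.2), we prove only the lower bound. Their thresholds may be smaller.

## 3 Comparison with the convex relaxation

**Theorem 7.** *If $\alpha^\star>0$ and $\mu r\alpha^\star<1/6$, then $(S^\star,L^\star)$ is the unique solution of (1) with $\lambda=2\alpha^\star\sqrt{mn}$.*

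For $\gamma\le2$ we have $\Theta\ge3\theta^\star$. So (1) succeeds whenever $\Theta<1/2$, and it needs no initialization. For each $\gamma<2$ it also solves the instances of Theorem 2 with $\gamma/(4+4\gamma)<\theta=\theta^\star<1/6$. No choice of step size below $2$, inertia or sparsity level gives the scheme a uniform basin on the whole range covered by the convex program. We do not claim that $1/6$ is optimal for (1).

# Supplementary Material

Section A collects three lemmas. Sections B, C and D prove Theorems 2, 4 and 7, and Section E tabulates the thresholds.

## A Preliminary lemmas

The first two lemmas are standard; see Yi et al. (2016) and Vu et al. (2021) for related bounds. The third adapts a hard-thresholding inequality of Jain et al. (2014) to row and column constraints.

**Lemma A.1.** *If $\Omega$ is $\alpha$-sparse, then $P_TP_\Omega$ and $P_\Omega P_T$ have operator norm at most $\sqrt{2\mu r\alpha}$.*

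*Proof.* Let $H$ be supported on $\Omega$. Each column of $H$ meets at most $\alpha m$ rows of $U$, whose squared norms sum to at most $\mu r\alpha$. Hence $\|U^\top H\|^2\le\mu r\alpha\|H\|^2$, and the same bound holds for $\|HV\|^2$. Now use $\|P_TH\|^2\le\|U^\top H\|^2+\|HV\|^2$ and take adjoints. ∎

**Lemma A.2.** *(a) If $\operatorname{rank}L=r$ and $D=L-L^\star$, then $\|D-P_TD\|\le\|D\|^2/\sigma_r$.*

*(b) If $\|E\|<\sigma_r$, then $\|\mathcal H_r[L^\star+E]-L^\star-P_TE\|\le8\|E\|^2/\sigma_r$.*

*Proof.* Let $\Pi,\Pi'$ project onto the column and row spaces of $L$. From $(I-\Pi)L^\star=-(I-\Pi)D$ we get $\|(I-\Pi)U\|_2\le\|D\|/\sigma_r$, and similarly for $\Pi'$ and $V$. The two column spaces have equal dimension, so $\|(I-UU^\top)\Pi\|_2=\|(I-\Pi)U\|_2$. Part (a) follows from
$$D-P_TD=(I-UU^\top)\,\Pi D\,(I-VV^\top).$$

In (b), the matrix $L=\mathcal H_r[L^\star+E]$ has rank $r$. The remainder $X=E-D$ satisfies $\|X\|\le\|E\|$ and $X=(I-\Pi)X(I-\Pi')$. Thus $\|D\|\le2\|E\|$ and $\|P_TX\|\le2\|D\|\|X\|/\sigma_r$. Finally, $D-P_TE=(D-P_TD)-P_TX$. ∎

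**Lemma A.3.** *Let $\Omega$ maximize $\|P_\Omega W\|$ among $\alpha$-sparse sets. Then*
$$\|P_{\Omega^\star\setminus\Omega}W\|^2\le\frac{\alpha^\star}{\alpha}\,\|P_{\Omega\setminus\Omega^\star}W\|^2 .$$

*Proof.* Consider the polytope of matrices with entries in $[0,1]$, row sums at most $\alpha n$ and column sums at most $\alpha m$. The incidence matrix of a bipartite graph is totally unimodular (Schrijver, 1986, Chapter 19), so the vertices are the indicators of $\alpha$-sparse sets. Hence $\mathbf 1_\Omega$ maximizes $x\mapsto\sum x_{ij}W_{ij}^2$ over the polytope. Compare it with the feasible point $\mathbf 1_{\Omega^\star}+(1-\alpha^\star/\alpha)\mathbf 1_{\Omega\setminus\Omega^\star}$. ∎

## B Proof of the lower bound

**The instance.** Let $h$ be an integer such that $s=2\theta h$ and $s^\star=2\theta^\star h$ are integers and $s^\star\ge2$. Note that $s+s^\star<h$. Put
$$g=s^\star-1,\qquad z=\frac{h-s}{g}>1,\qquad M=s+h\Big(\frac1\tau-1\Big).$$
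As $h\to\infty$, we have $M\to\infty$ and $z-1\to(1-2\theta-2\theta^\star)/(2\theta^\star)$. This limit is less than $1/\tau$ precisely because $\Theta>1/2$. Fix $h$ so large that
$$\tau(z-1)<1,\qquad \tau M>2. \tag{3}$$

Let $n=2rh$, so that $\alpha n=s$ and $\alpha^\star n=s^\star$ when $\mu=1$. Let $L^\star$ be block diagonal with $r$ all-ones blocks of size $2h$. This is the matrix in the non-uniqueness example of Netrapalli et al. (2014). It has $\mu=1$, and its non-zero singular values equal $2h$.

Split $[n]$ into consecutive groups $I_1,\dots,I_{2r}$ of size $h$, and let $\Lambda=\bigcup_\nu I_\nu\times I_\nu$. With $t=1+\varepsilon$, let $D$ equal $t-1$ on $I_\nu\times I_\nu$ for odd $\nu$, equal $1/t-1$ there for even $\nu$, and vanish outside $\Lambda$.

Let $C$ be the main diagonal. Let $G$ consist of $g$ further cyclic diagonals of each block $I_\nu\times I_\nu$. Call $B\subseteq\Lambda\setminus(C\cup G)$ *admissible* if it has exactly $s-1$ entries in every row and column. Other cyclic diagonals give such a set. For admissible $B$, let $O=\Lambda\setminus(B\cup C\cup G)$ and define
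$$S^\star=MP_CD+zP_GD,\qquad \bar S=(M-1)P_CD-P_BD,\qquad \bar L=L^\star+D .$$
Then $S^\star$ is $\alpha^\star$-sparse and $\bar S$ is $\alpha$-sparse. The matrix $\bar L$ has rank $r$, and its non-zero singular values equal $h(t+1/t)\geq 2h$. The size estimates in Theorem 2 follow from $\|D\|^2=rh^2\varepsilon^2(1+t^{-2})$ and $\|L^\star\|^2=4rh^2$.

**Lemma B.1.** $\mathcal X\cap\mathcal Y=\{Y^\star\}$.

*Proof.* Let $(S,L)$ be another point of the intersection, and let $H=L-L^\star=S^\star-S$ have rank $j\ge1$. Each column of $H$ has fewer than $h$ non-zeros, so the column space of $H$ is supported on fewer than $jh$ rows. An $i$-dimensional subspace of the column space of $L^\star$ is supported on at least $2ih$ rows. Hence the two column spaces meet in dimension less than $j/2$. The same holds for the row spaces.

Concatenating rank factorizations of $L^\star$ and $H$ gives $L=X_1X_2^\top$, where each factor has $r+j$ columns and rank greater than $r+j/2$. Sylvester's inequality yields $\operatorname{rank}L>r$, a contradiction. ∎

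We use the following observation repeatedly.

(∗) Suppose $\Omega$ has exactly $s$ entries in each row and column. If in each row and column the entries of $W$ in $\Omega$ are strictly larger in modulus than the others, then $\mathcal S_\alpha[W]=\mathcal T_\alpha[W]=P_\Omega W$.

*Proof of Theorem 2(i).* The residual at $\bar Y$ is
$$\bar R=A-\bar S-\bar L=(z-1)P_GD-P_OD.$$
The set $O$ has $h-s-g=g(z-1)$ entries in each row and column, so all row and column sums of $\bar R$ vanish. Moreover, $\bar R$ is supported on $\Lambda$, and the rows and columns of $\bar L$ are constant on each $I_\nu$. Therefore $\bar R^\top\bar L=0$ and $\bar L\bar R^\top=0$. The absolute row and column sums of $\bar R$ are at most $2\varepsilon(h-s-g)<2h$, so $\|\tau\bar R\|_2<\sigma_r(\bar L)$. Hence $\mathcal H_r[\bar L+\tau\bar R]=\bar L$.

Next,
$$\bar S+\tau\bar R=(M-1)P_CD-P_BD+\tau(z-1)P_GD-\tau P_OD. \tag{4}$$
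In any row or column, $D$ takes a single non-zero value. By (3) and $\tau<1$, observation (∗) applies with $\Omega=B\cup C$, so both projections return $\bar S$. The inertial terms vanish along a constant sequence. ∎

*Proof of Theorem 2(ii).* Rescale the variables as $\hat S=S/\varepsilon$ and $\hat L=(L-L^\star)/\varepsilon$. As $\varepsilon\to0$, the matrix $D/\varepsilon$ tends to a matrix $D^\circ$ with entries $\pm1$ on $\Lambda$, and $S^\star/\varepsilon$ tends to $S^\circ=MP_CD^\circ+zP_GD^\circ$.

Let $F_\varepsilon$ be the map $(\hat Y_k,\hat Y_{k-1})\mapsto(\hat Y_{k+1},\hat Y_k)$ obtained by replacing the sparse projection with $P_\Omega$, where $\Omega=B\cup C$. The map $\mathcal H_r$ is smooth near $L^\star$ because $\sigma_r>\sigma_{r+1}=0$, and its derivative there is $P_T$ by Lemma A.2. Hence $F_\varepsilon$ converges in $C^1$, on bounded sets, to an affine map $F_0$. This map is Algorithm 1 with data $S^\circ$ and with $\mathcal Y$ replaced by the subspace $\mathcal E=\operatorname{ran}P_\Omega\times T$.

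On $\mathcal E$ the Hessian of the objective has quadratic form $\frac12\|S+L\|^2$. By Lemma A.1, its eigenvalues $\eta$ satisfy $|\eta-\frac12|\le\frac12\sqrt{2\theta}<\frac12$. Two steps of $F_0$ bring any state into $\mathcal E\times\mathcal E$. So the non-zero eigenvalues of its linear part are roots of
$$\chi(\xi)=\xi^2-\big(1+a-\gamma\eta(1+b)\big)\xi+(a-\gamma\eta b).$$
The assumptions give
$$\chi(1)=\gamma\eta>0,\qquad \chi(-1)=2(1+a)-\gamma\eta(1+2b)>0,\qquad |\chi(0)|<1.$$
Both roots therefore lie in the open unit disc, and $F_0$ is a contraction in a suitable norm.

By part (i), the rescaled pair $(\bar Y,\bar Y)$ is a fixed point $\mathbf y_\varepsilon$ of $F_\varepsilon$. It converges to the fixed point $\mathbf y_0$ of $F_0$. For small $\varepsilon$, the map $F_\varepsilon$ is a contraction on the unit ball around $\mathbf y_\varepsilon$. The gaps between the moduli in (4), divided by $\varepsilon$, stay bounded away from zero. So there is $\delta\in\,]0,1]$, independent of small $\varepsilon$, such that (∗) applies throughout the ball of radius $\delta$ around $\mathbf y_\varepsilon$. On this ball Algorithm 1 coincides with $F_\varepsilon$, so every run that enters it converges linearly to $\bar Y$. ∎

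*Proof of Theorem 2(iii).* If $J\subseteq\Lambda$ has exactly $j$ entries in each row and column, then
$$P_TP_JD^\circ=(j/h)D^\circ. \tag{5}$$
Indeed, on each block of $L^\star$ we have $D^\circ=\frac12(f\mathbf 1^\top+\mathbf 1f^\top)$ with $f=(\mathbf 1,-\mathbf 1)$, so $D^\circ\in T$. The matrix $P_JD^\circ-(j/h)D^\circ$ is supported on $\Lambda$ and has zero row and column sums, so it is orthogonal to $T$.

*The first step.* By Lemma A.2 and (5),
$$\hat L_0\to P_TS^\circ=\frac{M+gz}{h}D^\circ=D^\circ/\tau .$$
The rescaled input of the first sparse projection thus tends to $\tau S^\circ-D^\circ$. By (3), its entries have modulus $\tau M-1>1$ on $C$ and $|\tau z-1|<1$ on $G$. The modulus is $1$ on the rest of $\Lambda$ and $0$ elsewhere. Maximizing row by row shows that the optimal supports for this limit are exactly the sets $B\cup C$ with $B$ admissible. There are finitely many supports, so for small $\varepsilon$ the first step selects one of these sets. We treat each of the finitely many admissible $B$ separately.

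*The limiting orbit.* By (5), the orbit of $F_0$ from $(0,D^\circ/\tau)$ has the form
$$\hat L_k=\ell_kD^\circ,\qquad \hat S_k=(M-\zeta_k)P_CD^\circ-\beta_kP_BD^\circ,$$
with $\ell_0=1/\tau$, $\zeta_0=M$ and $\beta_0=0$. Put $p=s/h$ and $y_k=(\zeta_k+(s-1)\beta_k)/h$. Then
$$\begin{gathered}\beta_{k+1}=u\beta_k+\tau\ell_k,\qquad \zeta_{k+1}=u\zeta_k+\tau\ell_k,\\ \ell_{k+1}=u\ell_k+\tau(1-p+y_k),\qquad y_{k+1}=uy_k+\tau p\,\ell_k .\end{gathered}$$
We have $y_0=1/\tau-1+p$, so $p\le\tau y_0$. Induction gives $1\le\ell_k\le1/\tau$ and $p\le y_k\le y_0$ for all $k$. Since $\beta_1=1$, it follows that $\beta_k\ge1$ for $k\ge1$. It also follows that $\zeta_{k+1}\le uM+1\le M$.

For $k\geq1$, the input $\hat S_k+\tau(S^\circ-\hat S_k-\hat L_k)$ of the sparse projection vanishes outside $\Lambda$. On $\Lambda$ its moduli are as follows.

| Set | Modulus | Bound |
|---|---|---|
| $C$ | $M-\zeta_{k+1}$ | $\ge\tau M-1>1$ |
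| $B$ | $\beta_{k+1}$ | $\ge1$ and $\ge u+\tau\ell_k$ |
| $G$ | $\tau\lvert z-\ell_k\rvert$ | $\le\max\{\tau(z-1),\tau\ell_k\}$ |
| $O$ | $\tau\ell_k$ | $\le1$ |

Since $u>0$ and $\tau(z-1)<1$, observation (∗) applies with $\Omega=B\cup C$ at every step $k\ge1$.

*Conclusion.* The orbit of $F_0$ converges to $\mathbf y_0$, so it is within $\delta/2$ of $\mathbf y_0$ at some time $k_0$. Only finitely many strict inequalities are involved up to that time. For small $\varepsilon$, the actual run therefore keeps the support $B\cup C$ and lies within $\delta$ of $\mathbf y_\varepsilon$ at time $k_0$. The proof of (ii), with $a=b=0$, now gives $L_k\to\bar L$. ∎

## C Proof of local linear convergence

Put $p=2\theta$ and $p^\star=2\theta^\star$, so that $p+p^\star(1+1/\tau)=2\Theta<1$. Choose $\delta>0$ so small that
$$v_1=\sqrt p+\delta,\qquad v_2=\sqrt{p^\star}\,(1+1/\tau)+\delta/\tau$$
satisfy $\sqrt p\,v_1+\sqrt{p^\star}\,v_2<1$. For $Y=(S,L)$, write $d=S-S^\star$ and $\ell=L-L^\star$, and define
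$$x=\|d-P_{\Omega^\star}d\|,\quad y=\|P_{\Omega^\star}d\|,\quad w=\|\ell\|,\quad \mathcal N(Y)=\max\{x/v_1,\ y/v_2,\ w\}.$$
In this section, all constants depend only on $\theta,\theta^\star,\gamma$ and $q$. In particular, $\mathcal N(Y)$ and $\|Y-Y^\star\|$ agree up to constant factors.

**Lemma C.1.** *There are $c_1,K_1>0$ and $\rho_1\in\,]0,1[$ with the following property. Let $Y\in\mathcal Y$ and $e=(e_S,e_L)$ satisfy $\mathcal N(Y),\|e\|\le c_1\sigma_r$. Then every $Y^+\in P_{\mathcal Y}(Y-\gamma\nabla\Phi(Y)+e)$ satisfies*
$$\mathcal N(Y^+)\le\rho_1\mathcal N(Y)+K_1\|e\| .$$

*Proof.* The point being projected is $(S^\star+F,\ L^\star+E)$, where
$$F=ud-\tau\ell+e_S,\qquad E=u\ell-\tau d+e_L .$$
Let $\eta=\|e\|+(\mathcal N(Y)+\|e\|)^2/\sigma_r$. For small $c_1$ we have $\operatorname{rank}L=r$ and $\|E\|<\sigma_r$. Let $\Omega$ be the set selected by the sparse projection, and put $B=\Omega\setminus\Omega^\star$ and $G=\Omega^\star\setminus\Omega$. Lemmas A.1 and A.2(a) give
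$$\|P_B\ell\|\le\sqrt p\,w+\eta,\qquad \|P_{\Omega^\star}\ell\|\le\sqrt{p^\star}\,w+\eta .$$

Outside $\Omega^\star$, the new error $d^+$ equals $P_BF$. On $\Omega^\star$ it equals $P_{\Omega^\star}F-P_G(S^\star+F)$. By Lemma A.3, $\|P_G(S^\star+F)\|\le\kappa x^+$ with $\kappa=\sqrt{p^\star/p}\le1$. Also, $d-P_{\Omega^\star}d$ is supported in $\operatorname{supp}S$, which is $\alpha$-sparse, so Lemma A.1 gives $\|P_Td\|\le\sqrt p\,x+\sqrt{p^\star}\,y$. Together with Lemma A.2(b) and $u\geq0$, these facts yield
$$\begin{aligned}x^+&\le ux+\tau\sqrt p\,w+O(\eta),\\ y^+&\le uy+\tau\sqrt{p^\star}\,w+\kappa x^++O(\eta),\\ w^+&\le uw+\tau\sqrt p\,x+\tau\sqrt{p^\star}\,y+O(\eta).\end{aligned}$$
Insert $x\le v_1\mathcal N$, $y\le v_2\mathcal N$ and $w\le\mathcal N$, where $\mathcal N=\mathcal N(Y)$. The coefficients of $\mathcal N$ in the three lines are
$$\begin{aligned}uv_1+\tau\sqrt p&=\sqrt p+u\delta=v_1-\tau\delta,\\ uv_2+\tau\sqrt{p^\star}+\kappa(\sqrt p+u\delta)&=v_2-\delta+\kappa u\delta\le v_2-\tau\delta,\\ u+\tau\big(\sqrt p\,v_1+\sqrt{p^\star}\,v_2\big)&<1.\end{aligned}$$
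Thus $\mathcal N(Y^+)\le\rho_0\mathcal N+O(\eta)$ for some $\rho_0<1$. Since $\eta\le\|e\|+2c_1(\mathcal N+\|e\|)$, the claim follows for small $c_1$. ∎

*Proof of Theorem 4.* Under (A.1), apply Lemma C.1 inductively with $e=0$.

Under (A.2), we combine the lemma with an energy of the kind used by Ochs et al. (2014) and Liang et al. (2016). Let $N$ be the orthogonal projector $N(S,L)=\frac12(S+L,S+L)$, so that $\Phi(Y)=\frac12\|N(Y-Y^\star)\|^2$. With $\Delta_k=Y_k-Y_{k-1}$, the iteration reads
$$Y_{k+1}\in P_{\mathcal Y}\big(Y_k-\gamma\nabla\Phi(Y_k)+e_k\big),\qquad e_k=(a_kI-\gamma b_kN)\Delta_k .$$
Since $\gamma\le1$, the formula $|\Delta|^2=\|\Delta\|^2-\gamma\|N\Delta\|^2$ defines a seminorm. Applying (A.2) on the kernel and on the range of $N$ gives
$$\|e_k\|\le|\Delta_k|,\qquad 2\langle e_k,\Delta_{k+1}\rangle\le\tfrac q2\big(|\Delta_k|^2+|\Delta_{k+1}|^2\big).$$
The point $Y_{k+1}$ is at least as close as $Y_k\in\mathcal Y$ to the point being projected. Expanding the squares, and using that $\Phi$ is quadratic, we obtain
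$$2\gamma\big(\Phi(Y_{k+1})-\Phi(Y_k)\big)+|\Delta_{k+1}|^2\le2\langle e_k,\Delta_{k+1}\rangle .$$
Therefore $E_k=2\gamma\Phi(Y_k)+\frac12|\Delta_k|^2$ satisfies
$$E_{k+1}\le E_k-\tfrac{1-q}2|\Delta_k|^2 .$$

Let $\mathcal V_k=E_k+\omega\,\mathcal N(Y_k)^2$ with $\omega=(1-q)(1-\rho_1)/(4K_1^2)$. If $\mathcal V_k\le c_2\sigma_r^2$ for a small constant $c_2$, then Lemma C.1 applies. By convexity of the square,
$$\mathcal N(Y_{k+1})^2\le\rho_1\mathcal N(Y_k)^2+\frac{K_1^2}{1-\rho_1}|\Delta_k|^2 .$$
Adding the last two inequalities, the second with weight $\omega$, gives
$$\mathcal V_{k+1}\le \mathcal V_k-\tfrac{1-q}4|\Delta_k|^2-\omega(1-\rho_1)\,\mathcal N(Y_k)^2\le\rho^2\mathcal V_k$$
for some $\rho<1$, because $\Phi(Y_k)=O(\mathcal N(Y_k)^2)$. Since $\Delta_0=0$, we have $\mathcal V_0=O(\|Y_0-Y^\star\|^2)$. For small $c$, the induction starts and the theorem follows. ∎

## D Proof of convex recovery

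The usual splitting $X=P_TX+(X-P_TX)$ would give the constant $3$ in the next lemma. We obtain $2$ by using a linear fractional transformation in the manner of Redheffer (1960).

**Lemma D.1.** *Let $X$ be $\alpha^\star$-sparse with $\|X\|_\infty\le1/(\alpha^\star\sqrt{mn})$. There is $W\perp T$ with*
$$\|W\|_2\le1,\qquad \|X-W\|_\infty\le2\mu r/\sqrt{mn}.$$

*Proof.* The absolute row and column sums give $\|X\|_2\le1$. Complete $U,V$ to orthogonal matrices $[U,U_\perp]$ and $[V,V_\perp]$, and write $X$ in these bases as $\left(\begin{smallmatrix}J&X_{12}\\X_{21}&X_{22}\end{smallmatrix}\right)$. Put
$$Q_1=(I+JJ^\top)^{-1},\qquad Q_2=(I+J^\top J)^{-1},\qquad W_{22}=X_{22}-X_{21}J^\top Q_1X_{12},$$
and let $W=U_\perp W_{22}V_\perp^\top$.

Given a vector $y$, let $\pi=Q_1X_{12}y$. The block matrix maps $(-J^\top\pi,\ y)$ to $(\pi,\ W_{22}y)$. Hence
$$\|\pi\|^2+\|W_{22}y\|^2\le\|J^\top\pi\|^2+\|y\|^2\le\|\pi\|^2+\|y\|^2,$$
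which proves $\|W\|_2\le1$.

Next, we have
$$X-W=UU^\top X+XVV^\top-UJV^\top+(XV-UJ)\,J^\top Q_1\,(U^\top X-JV^\top).$$
Collecting terms, and using $J^\top Q_1=Q_2J^\top$, gives
$$X-W=[U,\ XV]\ \mathcal M\ [V,\ X^\top U]^\top,\qquad \mathcal M=\begin{pmatrix}-Q_1J&Q_1\\ Q_2&Q_2J^\top\end{pmatrix}.$$
Here $\mathcal M\mathcal M^\top=\operatorname{diag}(Q_1,Q_2)$, so $\|\mathcal M\|_2\le1$. Each row of $XV$ has norm at most
$$\frac{\alpha^\star n}{\alpha^\star\sqrt{mn}}\sqrt{\mu r/n}=\sqrt{\mu r/m}.$$
So the rows of $[U,XV]$ have norm at most $\sqrt{2\mu r/m}$. Likewise, those of $[V,X^\top U]$ have norm at most $\sqrt{2\mu r/n}$. The entrywise bound follows. ∎

*Proof of Theorem 7.* Any other feasible point of (1) is $(S^\star-H,\ L^\star+H)$ with $H\ne0$. Let $X=\operatorname{sign}(P_{\Omega^\star}H)/(\alpha^\star\sqrt{mn})$, and take $W$ from Lemma D.1. Then
$$\|S^\star-H\|_1-\|S^\star\|_1\ge\|H\|_1-2\|P_{\Omega^\star}H\|_1=\|H\|_1-\lambda\langle X,H\rangle .$$
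The matrix $UV^\top+W$ is a subgradient of the nuclear norm at $L^\star$, and $\|UV^\top\|_\infty\le\mu r/\sqrt{mn}$. So the objective increases by at least
$$\|H\|_1+\lambda\big\langle UV^\top-(X-W),\,H\big\rangle\ge\Big(1-\lambda\frac{3\mu r}{\sqrt{mn}}\Big)\|H\|_1=(1-6\mu r\alpha^\star)\|H\|_1>0.\qquad∎$$

## E Table of thresholds

| Method | Guarantee | Condition on $\mu r\alpha^\star$ | Reference |
|---|---|---|---|
| Alternating projections with decreasing thresholds | Global | $\le1/512$ suffices | Netrapalli et al. (2014) |
| Manifold gradient descent | Uniform basin | Hypotheses require $<1/304$ and $\alpha>17\alpha^\star$ | Zhang and Yang (2018), arXiv Theorem 1 |
| Convex program (1) | Global | $<1/8$ suffices, after optimizing constants | Hsu et al. (2011) |
| Algorithm 1 with $\mathcal S_\alpha$, $\alpha=\alpha^\star$, $\gamma<2$, and (A.1) or (A.2) | Uniform basin | Exact threshold $\gamma/(4+4\gamma)$ | Corollary 5 |
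| Algorithm 1 with either projection, any inertia, $\alpha=\alpha^\star$, $\gamma<2$ | Uniform basin | Threshold at most $\gamma/(4+4\gamma)$ | Theorem 2 |
| Convex program (1) | Global | $<1/6$ suffices | Theorem 7 |
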